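\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\setenumerate{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb X}\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\Ao}{\mathbf A}\newcommand{\Bo}{\mathbf B}
\newcommand{\Uo}{\mathbf U}\newcommand{\Vo}{\mathbf V}
\newcommand{\Wo}{\mathbf W}\newcommand{\Ro}{\mathbf R}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

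\title{The price of non-iterative sparse regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the forward operator of an inverse problem has a diagonal frame
decomposition (DFD), a single thresholding step can replace iterative
$\ell^1$-regularization. We determine what one such step achieves for an
arbitrary bounded operator. Let $\omega(\delta)$ be the optimal error on the
$\ell^1$-ball with weights $\lambda^r$. For every operator and every frame,
operator-adapted thresholding attains the error
$O(\omega(\delta)^{(2r+1)/(2r+2)})$. No non-redundant method improves this
exponent in general, whatever its basis and its filters. Redundant methods
of polynomial size cannot exceed $(4r+1)/(4r+2)$. Taken over all $r>0$, the
exact guarantee is therefore the square root of the optimal rate. Using the
solution of the Kadison--Singer problem, we also show that thresholding in an
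orthonormal basis, with one fixed analysis system, is order optimal for all
weights if and only if the operator has a one-sided, levelwise DFD. In
contrast, convergence and linear rates for sparse solutions need only
injectivity.
\end{abstract}

\section{Introduction}

We consider the recovery of $x\in\X$ from data
\begin{equation}\label{eq:ip}
 y^\delta=\Ao x+z\,,\qquad \norm z\le\delta\,,
\end{equation}
where $\Ao\colon\X\to\Y$ is a bounded linear operator between real Hilbert
spaces. The prior information is that the coefficients of $x$ in a frame
$(u_\lambda)_{\lambda\in\N}$ lie in a weighted $\ell^1$-ball. The smallest
possible worst-case error is then, up to a constant, the modulus of
continuity $\omega(\delta)$. Variational $\ell^1$-regularization attains it
for every operator, but generally has to be computed iteratively \cite{DDD}.

Frikel and Haltmeier \cite{FH} proposed a non-iterative alternative. It
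computes linear functionals of the data, applies
\[
 \soft(\eta,t)=\operatorname{sign}(\eta)\max\{0,\abs\eta-t\}
\]
to each of them, and synthesizes the result. They proved convergence, and a
linear rate for sparse solutions, provided that $\Ao$ has a diagonal frame
decomposition (DFD). This notion extends the wavelet-vaguelette and curvelet
decompositions \cite{DonWVD,CD}. Later work treats linear and nonlinear
filters \cite{EFLSH,EH}, translation invariant systems \cite{GFH}, and the
construction of DFDs from stability estimates \cite{HR} or from training
data \cite{ELS}. All of it rests on such a decomposition, which a given
operator need not have in the frame that makes the unknown sparse. This
leaves the question of what the DFD is needed for, and how much is lost
without it.

Our main result gives the loss. For the weights $\lambda^r$, $r>0$, every
operator admits a thresholding estimator with error
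\begin{equation}\label{eq:main}
 O\bigl(\omega(\delta)^{\theta}\bigr)\,,\qquad
 \theta=\frac{2r+1}{2r+2}\,.
\end{equation}
For a wavelet basis on a bounded $n$-dimensional domain, these weights
describe the Besov space $B^s_{1,1}$ with $r=s/n-1/2$, and
$\theta=2s/(2s+n)$. We prove that $\theta$ is the best exponent for
non-redundant methods, even if the synthesis basis, the functionals and
arbitrary scalar filters are chosen anew for each noise level. Redundancy
does not remove the loss. With systems of polynomial size the exponent is at
most $(4r+1)/(4r+2)$, so the best exponent valid for all $r$ is exactly
$1/2$. The lower bounds hold for compact injective operators on which
$\ell^1$-regularization converges at a H\"older rate.

Two further results identify the role of the DFD. Convergence and linear
rates for sparse solutions, the two conclusions of \cite{FH}, can be obtained
by one thresholding step for every injective operator. Order optimality for
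all weights, with an orthonormal basis and a fixed analysis system, is
equivalent to a one-sided version of the DFD on each dyadic level.

The upper bound \eqref{eq:main} combines two known ideas: optimal recovery of
linear functionals \cite{MR,DonOR} and Donoho's estimate for
soft-thresholding under uniformly bounded noise \cite{DonDen}. Precomputed
functionals also underlie the approximate inverse \cite{LM} and the recovery
certificates of Juditsky and Nemirovski \cite{JN}, who found a square-root
limitation for those certificates. Our main contribution consists of the
converse statements. The closest lower bound we know is that of Bamberger,
Heckel and Krahmer \cite{BHK}, who show that ReLU networks with one hidden
layer cannot recover the unbounded cone of $1$-sparse vectors from few
measurements. Their argument uses scale invariance and does not apply on
bounded sets, where thresholding does recover such vectors approximately.

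\subsection*{Outline}

Section~\ref{sec:direct} defines direct methods, and
Section~\ref{sec:ell1} recalls the rate of $\ell^1$-regularization.
Section~\ref{sec:upper} constructs thresholding estimators without a DFD and
characterizes order optimality. Section~\ref{sec:lower} proves the lower
bounds.

\section{Direct regularization methods}\label{sec:direct}

\subsection{Formal definition}

The synthesis operator of a Bessel sequence is denoted by the matching
capital letter, so that $\Wo c=\sum_i c_iw_i$.

\begin{definition}[Direct method]
A \emph{direct method} is a map $\Bo\colon\Y\to\X$ given by a finite or
convergent countable sum
\begin{equation}\label{eq:direct}
 \Bo(y)=\sum_i\varphi_i(\inner y{v_i})\,w_i\,,
\end{equation}
with $v_i\in\Y$, $w_i\in\X$ and Borel functions $\varphi_i\colon\R\to\R$.
\begin{enumerate}
\item It is \emph{non-redundant with condition number at most $\Gamma$} if
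$(w_i)_i$ is a Riesz basis of $\X$ and $\norm\Wo\norm{\Wo^{-1}}\le\Gamma$.
\item It has \emph{size at most $L$} if all $\varphi_i$ are $1$-Lipschitz and
$(v_i)_i$, $(w_i)_i$ are Bessel sequences with $\norm\Vo\norm\Wo\le L$.
\end{enumerate}
A family $(\Bo_\delta)_\delta$ has \emph{polynomial size} if $\Bo_\delta$ has
size $O(\delta^{-p})$ as $\delta\to0$, for some $p$.
\end{definition}

Part (a) puts no restriction on the $v_i$ or on the filters. Part (b) puts
none on the number of terms. Some restriction is necessary for a lower bound,
because sums of the form \eqref{eq:direct} approximate every continuous map
on compact subsets of a finite-dimensional space.

\subsection{DFD thresholding}

A DFD of $\Ao$ consists of a frame $(u_\lambda)$ of $\X$, a frame
$(v_\lambda)$ of $\overline{\operatorname{ran}\Ao}$ and numbers
$\kappa_\lambda>0$ with $\Ao^*v_\lambda=\kappa_\lambda u_\lambda$. Its
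existence implies that $\Ao$ is injective. For a dual frame
$(\bar u_\lambda)$ and weights $d_\lambda\ge1$, the estimator of \cite{FH} is
\[
 y\mapsto\sum_\lambda\kappa_\lambda^{-1}
 \soft\bigl(\inner y{v_\lambda},\alpha d_\lambda/\kappa_\lambda\bigr)\,
 \bar u_\lambda\,.
\]
Only indices with $\kappa_\lambda\norm\Vo\norm y>\alpha$ contribute. On
bounded sets of data it thus coincides with a direct method of size
$O(1/\alpha)$.

\section{Sparse $\ell^1$-regularization}\label{sec:ell1}

The following assumptions are in force for the rest of the paper.

\begin{framed}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\Ao\colon\X\to\Y$ is bounded and linear, and $\dim\X=\infty$.
\item $(u_\lambda)_{\lambda\in\N}$ is a frame of $\X$ with dual frame
$(\bar u_\lambda)_{\lambda\in\N}$.
\item The weights $d=(d_\lambda)_{\lambda\in\N}$ satisfy $d_\lambda\ge1$.
\end{enumerate}
\end{framed}

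Put $\norm x_{d,1}=\sum_\lambda d_\lambda\abs{\inner x{u_\lambda}}$ and
$K=\{x\in\X:\norm x_{d,1}\le1\}$. We exclude the trivial case $K=\{0\}$.
The modulus of continuity and the worst-case error of a map $\Bo$ are
\begin{align*}
 \omega(\delta)&=\sup\{\norm x: x\in K,\ \norm{\Ao x}\le\delta\}\,,\\
 \err(\Bo,\delta)&=\sup\{\norm{\Bo(y)-x}: x\in K,\ \norm{y-\Ao x}\le\delta\}\,.
\end{align*}
The next statement is classical, cf.\ \cite{MR,DDD}.

\begin{proposition}[Optimal rate]\label{prop:ell1}
Every map $\Bo\colon\Y\to\X$ has $\err(\Bo,\delta)\ge\omega(\delta)$. If
$\Bo(y)$ minimizes $\frac12\norm{\Ao x-y}^2+\delta^2\norm x_{d,1}$ for each
$y$, then $\err(\Bo,\delta)\le3\omega(\delta)$.
\end{proposition}

\begin{proof}
If $x\in K$ and $\norm{\Ao x}\le\delta$, both $x$ and $-x$ are compatible
with $y=0$. This gives the first claim. For the second, the minimum is at
most $3\delta^2/2$. Hence $h=\Bo(y)-x$ satisfies $\norm h_{d,1}\le5/2$ and
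$\norm{\Ao h}\le(1+\sqrt3)\delta$, so $\norm{h/3}\le\omega(\delta)$.
\end{proof}

\section{Regularization via thresholding without a DFD}\label{sec:upper}

\subsection{Convergence analysis}

We first recover the conclusions of \cite{FH} from injectivity alone. For
variational $\ell^1$-regularization, a linear rate under similarly weak
assumptions is due to Flemming and Gerth \cite{FG}.

\begin{theorem}[Convergence and linear rate]\label{thm:linear}
Let $\Ao$ be injective. There are an orthonormal sequence $(q_k)$ in $\Y$ and
direct methods
\[
 \Bo_\delta(y)=\sum_{k\le n(\delta)}\soft(\inner y{q_k},\delta)\,w_k^\delta
\]
such that, as $\delta\to0$, the error
$\sup_{\norm z\le\delta}\norm{\Bo_\delta(\Ao x+z)-x}$ tends to zero for every
$x\in\X$. It is $O(\delta)$ if $x$ is a finite linear combination of the
$u_\lambda$, or if $\Uo^*x$ is finitely supported.
\end{theorem}

\begin{proof}
Choose nested subspaces $\X_k$ of dimension $k$ whose union is the linear
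span of all $u_\lambda$ and $\bar u_\lambda$. It contains both kinds of
sparse elements. Let $q_1,\dots,q_k$ be an orthonormal basis of
$\Y_k=\Ao\X_k$, and let $P_m$ be the orthogonal projection onto $\X_m$.

By injectivity, $\Ao^*(\bigcup_k\Y_k)$ is dense in $\X$. Approximating an
orthonormal basis of $\X_m$ from this space gives an integer $n_m\ge m$ and a
bounded operator $\Ro\colon\Y\to\X_m$ that vanishes on $\Y_{n_m}^\perp$ and
satisfies $\norm{\Ro\Ao-P_m}\le1/2$. Put $\Ro_m=(\Ro\Ao|_{\X_m})^{-1}\Ro$.
Then $\Ro_m\Ao$ is a projection onto $\X_m$ of norm at most $3$, so
$\Ro_m\Ao x\to x$ for all $x$.

Let $m=m(\delta)\to\infty$ so slowly that
$\delta\sqrt{n_m}\norm{\Ro_m}\to0$, and set $n(\delta)=n_m$ and
$w_k^\delta=\Ro_mq_k$. Each thresholded coefficient is within $2\delta$ of
$\inner{\Ao x}{q_k}$. Therefore
$\norm{\Bo_\delta(\Ao x+z)-\Ro_m\Ao x}\le2\delta\sqrt{n_m}\norm{\Ro_m}$,
which proves convergence. If $x\in\X_l$ and $m\ge l$, all coefficients with
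$k>l$ are thresholded to zero. Since $\Ro_m=\Ao^{-1}$ on $\Y_l$, the error is
at most $2\sqrt l\,\norm{\Ao^{-1}|_{\Y_l}}\,\delta$.
\end{proof}

\subsection{Convergence rates}

The constant in a linear rate depends on $x$. To compare with
Proposition~\ref{prop:ell1} we need estimates that are uniform on $K$.

\begin{theorem}[Rates for arbitrary operators]\label{thm:upper}
Let $d_\lambda\to\infty$, $\delta>0$ and $t=\norm\Uo\,\omega(\delta)$. There
are $v_\lambda\in\Y$ with $\norm{v_\lambda}\le t/\delta$ such that
\begin{equation}\label{eq:estimator}
 \Bo_\delta(y)=\sum_{\lambda:\,td_\lambda\le1}
 \soft(\inner y{v_\lambda},t)\,\bar u_\lambda
\end{equation}
satisfies, for all $x\in K$ and $\norm{y-\Ao x}\le\delta$,
\begin{equation}\label{eq:oracle}
 \norm{\Bo_\delta(y)-x}^2\le\norm{\bar\Uo}^2
 \sum_\lambda\min\{\abs{\inner x{u_\lambda}},2t\}^2
 \le2\norm{\bar\Uo}^2\,t\,.
\end{equation}
If $d_\lambda=\lambda^r$ with $r>0$, the family $(\Bo_\delta)$ has polynomial
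size and
\[
 \err(\Bo_\delta,\delta)\le\sqrt6\,\norm{\bar\Uo}\,
 \bigl(\norm\Uo\,\omega(\delta)\bigr)^{(2r+1)/(2r+2)}\,.
\]
\end{theorem}

\begin{proof}
Give $\operatorname{span}(K)\times\Y$ the norm
$\max\{\norm x_{d,1},\norm y/\delta\}$. On the graph of $\Ao$, the functional
$(x,\Ao x)\mapsto\inner x{u_\lambda}$ has norm at most $t$. Let $F_\lambda$
be a Hahn--Banach extension, and define $v_\lambda$ by
$\inner y{v_\lambda}=F_\lambda(0,y)$. For $x\in K$, $y=\Ao x+z$ with
$\norm z\le\delta$, and $\xi_\lambda=\inner x{u_\lambda}$, we get
\[
 \abs{\xi_\lambda-\inner y{v_\lambda}}=\abs{F_\lambda(x,-z)}\le t\,.
\]
Thus $\soft(\inner y{v_\lambda},t)$ lies between $0$ and $\xi_\lambda$, at
distance at most $2t$ from $\xi_\lambda$. The omitted coefficients satisfy
$\abs{\xi_\lambda}\le1/d_\lambda<t$. This proves \eqref{eq:oracle}.

For $d_\lambda=\lambda^r$, split the sum at
$n=\lfloor t^{-1/(r+1)}\rfloor$. It is at most
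$4nt^2+2t(n+1)^{-r}\le6t^{(2r+1)/(r+1)}$. Finally, \eqref{eq:estimator} has
at most $t^{-1/r}$ terms, hence size at most
$\norm{\bar\Uo}\,t^{1-1/(2r)}/\delta$. This is polynomial in $1/\delta$,
because $\delta\omega(1)\le\omega(\delta)\le\omega(1)$ for $\delta\le1$.
\end{proof}

By \eqref{eq:oracle}, elements of $K$ with $k$ nonzero coefficients are
recovered with error $O(\sqrt k\,\omega(\delta))$. The vectors $v_\lambda$
depend on $\delta$ and on the weights, but not on the data.

\subsection{Order optimality}

A DFD provides one analysis system for all weights and noise levels. We now
determine when such a system gives the optimal rate. Thresholds may be
infinite, with $\soft(\eta,\infty)=0$.

We use the paving theorem of Marcus, Spielman and Srivastava \cite{MSS} in
the following form. There is an absolute constant $R$ such that the index set
of any finite symmetric matrix with zero diagonal and norm at most $1$ can be
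partitioned into at most $R$ sets whose principal submatrices have norm at
most $1/4$.

\begin{theorem}[Characterization of order optimality]\label{thm:iff}
Let $(u_\lambda)$ be an orthonormal basis and let $\Ao$ be injective. Put
$\kappa_\lambda=\norm{\Ao u_\lambda}$ and
$\Lambda_j=\{\lambda:2^{-j}\le\kappa_\lambda<2^{1-j}\}$ for $j\in\mathbb Z$.
The following are equivalent.
\begin{enumerate}
\item There are $g_\lambda\in\Y$ and $C\ge1$ such that, for all weights
satisfying (A3) and all $\delta>0$, some thresholds $t_\lambda\in[0,\infty]$
make $\Bo(y)=\sum_\lambda\soft(\inner y{g_\lambda},t_\lambda)u_\lambda$
satisfy $\err(\Bo,\delta)\le C\omega(\delta)$.
\item There are $v_\lambda\in\Y$ and $M<\infty$ such that
$\Ao^*v_\lambda=\kappa_\lambda u_\lambda$ for all $\lambda$, and
\[
 \sum_{\lambda\in\Lambda_j}\abs{\inner y{v_\lambda}}^2\le M\norm y^2
 \qquad\text{for all }j\in\mathbb Z,\ y\in\Y\,.
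\]
\end{enumerate}
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). Take $g_\lambda=v_\lambda/\kappa_\lambda$ and write
$\omega=\omega(\delta)$. Set $t_\lambda=0$ if
$\delta/\kappa_\lambda\le\omega$, and $t_\lambda=\infty$ otherwise. Multiples
of $u_\lambda$ show that $\omega\ge\min\{1/d_\lambda,\delta/\kappa_\lambda\}$.
So the discarded indices satisfy $1/d_\lambda\le\omega$, and together they
contribute an error of at most $\omega$. The squared error of the others is at
most $M\delta^2\sum_{2^j<2\omega/\delta}4^j\le6M\omega^2$.

(a)$\Rightarrow$(b). For a finite nonempty set $S$, let
$\X_S=\operatorname{span}\{u_\lambda:\lambda\in S\}$ and
\[
 m_S=\min\{\norm{\Ao x}:x\in\X_S,\ \norm x=1\}>0\,,\qquad
 G_Sy=\sum_{\lambda\in S}\inner y{g_\lambda}u_\lambda\,.
\]
Given $\delta$, take $d_\lambda=1$ on $S$ and $d_\lambda=T$ elsewhere. For
large $T$,
\[
 \omega(\delta)\le(\delta+\norm\Ao/T)/m_S+1/T\le2\delta/m_S\,.
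\]
Let $x,x'\in\X_S$ have all their coefficients on $S$ in
$[1/(2\abs S),1/\abs S]$. For small $\delta$, the error bound forces the
thresholded coefficients on $S$ to be positive, so they equal
$\inner y{g_\lambda}-t_\lambda$. Subtracting the errors for the data
$\Ao x+z$ and $\Ao x'$ eliminates the thresholds:
\[
 \norm{G_S(\Ao(x-x')+z)-(x-x')}\le4C\delta/m_S
 \qquad\text{for }\norm z\le\delta\,.
\]
Taking $z=0$ and $\delta\to0$ shows that $G_S\Ao$ is the identity on $\X_S$.
As $S$ is arbitrary, $\Ao^*g_\lambda=u_\lambda$. Taking $x=x'$ gives
\begin{equation}\label{eq:GS}
 \norm{G_S}\le4C/m_S\,.
\end{equation}
In particular, the vectors $v_\lambda=\kappa_\lambda g_\lambda$ have norm at
most $4C$. They are biorthogonal to the vectors
$\Ao u_\lambda/\kappa_\lambda$.

Now let $S\subseteq\Lambda_j$ be finite, and let $Z$ be the Gram matrix of
$(\Ao u_\lambda/\kappa_\lambda)_{\lambda\in S}$. Since $Z^{-1}$ is the Gram
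matrix of the biorthogonal system of minimal norm,
$(Z^{-1})_{\lambda\lambda}\le16C^2$. Let $\Pi$ be the spectral projection of
$Z$ for $[1/(32C^2),\infty)$. From $I-\Pi\preceq Z^{-1}/(32C^2)$ we get
$\Pi_{\lambda\lambda}\ge1/2$.

The matrix $\Pi-\operatorname{diag}\Pi$ has norm at most $1$. Paving it
splits $S$ into at most $R$ sets $S'$ on which the principal submatrix of
$\Pi$ is at least $I/4$. As $Z\succeq\Pi/(32C^2)$, this gives
$m_{S'}^2\ge4^{-j}/(128C^2)$. By \eqref{eq:GS},
\[
 \sum_{\lambda\in S'}\abs{\inner y{v_\lambda}}^2
 \le4^{1-j}\norm{G_{S'}}^2\norm y^2\le2^{13}C^4\norm y^2\,.
\]
Hence (b) holds with $M=2^{13}RC^4$.
\end{proof}

For a DFD with an orthonormal basis $(u_\lambda)$, the frame inequalities for
$y=\Ao u_\lambda$ show that the quasi-singular values are comparable to
$\norm{\Ao u_\lambda}$. Such a DFD therefore implies (b). Condition (b) is
the part of it that order optimality requires.

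\section{Lower bounds}\label{sec:lower}

This section uses the following setting.

\begin{framed}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item $\X=\ell^2(\N)$, and $u_\lambda=e_\lambda$ is the standard basis.
\item $d_\lambda=\lambda^r$ with $r>0$.
\item $\mu\in(0,1)$ and $\beta=1/\mu-1$.
\end{enumerate}
\end{framed}

The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend
at most on $r$ and $\mu$.

\subsection{Building blocks}

Call a subspace of $\R^n$ \emph{spread} if all its elements satisfy
$\norm h_1\ge c_0\sqrt n\,\norm h$. Kashin's theorem \cite{Kas}, in the form
given in \cite[Chapter~6]{Pis}, provides an absolute constant $c_0\in(0,1]$
such that a uniformly random subspace of dimension at most $3n/4$ is spread
with probability greater than $1/2$.

For $n=4N$ we can thus fix orthogonal subspaces $E,H\subset\R^n$, each of
dimension $N$, such that $E\oplus H$ and $H^\perp$ are both spread. Let
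$P,Q\in\R^{N\times n}$ have orthonormal rows spanning $E$ and $H$,
respectively. The component of $b\in\R^n$ in $H^\perp$ has $\ell^1$-norm at
most $\norm b_1+\sqrt n\norm{Qb}$. Therefore
\begin{equation}\label{eq:kashin}
 \norm b\lesssim\norm{Qb}+N^{-1/2}\norm b_1\,.
\end{equation}
We also use that a minimum is bounded by a geometric mean:
\begin{equation}\label{eq:min}
 \min\{\delta R^{-\beta},R\}\le(\delta R^{-\beta})^\mu R^{1-\mu}=\delta^\mu
 \qquad(R>0)\,.
\end{equation}

\begin{lemma}[Block diagonal operators]\label{lem:blocks}
Let $\Ao_j$ be injective matrices acting on disjoint finite sets of
coordinates, with $\norm{\Ao_j}\to0$. Suppose that
$\norm x\lesssim\norm{\Ao_jx}^\mu$ whenever $x$ is supported in the $j$th set
and $\norm x_{d,1}=1$. Let $\Ao$ be the orthogonal direct sum of the $\Ao_j$
and of multiplication by $\lambda^{-r\beta}$ on each remaining coordinate
$\lambda$. Then $\Ao$ is compact and injective, and
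$\omega(\delta)\lesssim\delta^\mu$.
\end{lemma}

\begin{proof}
Compactness and injectivity are clear. By homogeneity, each block component
$x'$ of $x$ satisfies
$\norm{x'}\lesssim\norm{\Ao x'}^\mu\norm{x'}_{d,1}^{1-\mu}$, and for the
remaining single coordinates this is an identity. Squaring, summing and
applying H\"older's inequality gives the same estimate for $x$.
\end{proof}

\subsection{Non-redundant methods}

We construct an operator that aliases a sparse fine-scale component onto $N$
coarse coefficients. By \eqref{eq:kashin}, $\ell^1$-regularization can remove
the aliasing up to a small total error. The next lemma implies that a
non-redundant direct method makes an error of that order in each of $N$
directions at once.

\begin{lemma}[Estimation from one functional]\label{lem:one}
There is an absolute constant $\eta\in(0,1/2)$ with the following property.
Let $g\in\R^N$ and $g_0\in\R$ be standard Gaussian and let $k$ be uniform on
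$\{1,\dots,4N\}$, all independent. Let $f,h\in\R^N$, $q\in H$, and
$\tau=\sqrt N(P^*f+f')$ with $\norm{f'}\le\eta\norm f$. Put
\[
 T=\inner fg+g_0\tau_k\,,\qquad O=\inner hg+g_0q_k\,.
\]
Then every Borel function $\varphi$ satisfies
$\Prob\bigl(\abs{\varphi(O)-T}\ge\eta\norm f/2\bigr)\ge\eta/8$.
\end{lemma}

\begin{proof}
Choose $\eta$ with $18\eta+\sqrt\eta<2c_0$. We may assume $\norm f=1$. Let
$D_k$ be the distance of $(f,\tau_k)$ from the span of $(h,q_k)$ in
$\R^{N+1}$. Given $k$, the variable $T$ is a multiple of $O$ plus an
independent centered Gaussian with standard deviation $D_k$. Hence
\[
 \Prob\bigl(\abs{\varphi(O)-T}\ge D_k/2\mid k\bigr)\ge1/2\,.
\]
It suffices to show that $D_k\ge\eta$ for at least $\eta N$ indices.

Suppose instead that the complement of $G=\{k:D_k<\eta\}$ has fewer than
$\eta N$ elements. For $k\in G$ there is $s_k\in\R$ with
$\norm{f-s_kh}<\eta$ and $\abs{\tau_k-s_kq_k}<\eta$. In particular
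$\inner hf\ne0$, and we rescale $(h,q)$ so that $\inner hf=1$. Then
$\abs{1-s_k}<\eta$, and so
\[
 \abs{q_k-\tau_k}\le2\eta(1+\abs{\tau_k})\qquad(k\in G)\,.
\]
The vector $p=q-\sqrt NP^*f$ lies in $E\oplus H$, and $\norm p\ge\sqrt N$
because $E\perp H$. Since $\norm\tau\le2\sqrt N$, its restriction to $G$ has
norm at most $8\eta\sqrt N+\eta\sqrt N\le9\eta\norm p$. The Cauchy--Schwarz
inequality on $G$ and on its complement gives
\[
 \norm p_1\le(18\eta+\sqrt\eta)\sqrt N\norm p<c_0\sqrt{4N}\norm p\,.
\]
This is impossible, as $E\oplus H$ is spread.
\end{proof}

\begin{theorem}[Lower bound for non-redundant methods]\label{thm:basis}
Under (B1)--(B3) there is a compact injective operator $\Ao$ with
$\omega(\delta)\lesssim\delta^\mu$ and the following property. For every
$\Gamma\ge1$ and $\delta\le\delta_0(\Gamma)$, every non-redundant direct
method $\Bo$ with condition number at most $\Gamma$ satisfies
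\[
 \err(\Bo,\delta)\gtrsim\Gamma^{-1}\delta^{\nu}\,,\qquad
 \nu=\mu\,\frac{2r+1}{2r+2-\mu}<\mu\,.
\]
\end{theorem}

\begin{proof}
\emph{The operator.} For $j\ge1$ put $N=2^j$ and
$M_j=16(jN^{r+1/2})^{1/r}$. Let $I_j$ consist of the $N$ odd integers in
$[2N,4N)$, and let $J_j$ consist of $4N$ even integers in $[M_j,2M_j)$. These
sets are pairwise disjoint. We write a vector $x$ supported in $I_j\cup J_j$
as $x|_{I_j}=a$ and $x|_{J_j}=b/j$. Then
\begin{equation}\label{eq:weights}
 \norm x_{d,1}\asymp N^r\norm a_1+N^{r+1/2}\norm b_1\,.
\end{equation}
Define
\[
 \Ao_jx=\bigl(\sigma(a-Pb),\ \sigma Qb,\ \gamma b\bigr)\,,\qquad
 \sigma=N^{-r\beta},\quad\gamma=N^{-(r+1)\beta}\,.
\]
This matrix is injective, and $\norm{\Ao_j}\lesssim j\sigma\to0$. If
$\norm x_{d,1}=1$ and $\norm{\Ao_jx}=\delta$, then \eqref{eq:kashin},
\eqref{eq:weights} and \eqref{eq:min} give
\[
 \norm b\lesssim\min\{\delta/\sigma,N^{-r}\}
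 +\min\{\delta/\gamma,N^{-r-1}\}\lesssim\delta^\mu
\]
and $\norm a\lesssim\min\{\delta/\sigma,N^{-r}\}+\norm b\lesssim\delta^\mu$.
Lemma~\ref{lem:blocks} now yields $\Ao$.

\emph{A random signal.} For small $\delta$, take the least $j$ with
$\gamma N^{-r-1/2}\le\delta$. Then $N^{-r-1/2}\asymp\delta^\nu$. Put
$\rho=c_1N^{-r-1/2}$. With $g,g_0,k$ as in Lemma~\ref{lem:one}, define a
signal and data, both vanishing outside the $j$th block, by
\[
 b=\rho g_0e_k\,,\qquad a=Pb+\rho N^{-1/2}g\,,\qquad
 y=\bigl(\sigma\rho N^{-1/2}g,\ \sigma Qb,\ 0\bigr)\,.
\]
We have $\norm x_{d,1}\lesssim c_1(\abs{g_0}+N^{-1/2}\norm g)$ and
$\norm{y-\Ao x}\le c_1\abs{g_0}\delta$. By Markov's inequality we can fix
$c_1>0$ so that the event
\[
 \Omega=\{x\in K,\ \norm{y-\Ao x}\le\delta\}
\]
has probability at least $1-\eta/16$.

\emph{The error.} Let $\Bo$ be as in \eqref{eq:direct}, and let
$(\tilde w_i)$ be the basis dual to $(w_i)$. Then
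\begin{equation}\label{eq:riesz}
 \norm{\Wo^{-1}}^2\norm{\Bo(y)-x}^2\ge
 \sum_i\abs{\varphi_i(\inner y{v_i})-\inner x{\tilde w_i}}^2\,.
\end{equation}
Put $f_i=\tilde w_i|_{I_j}$ and $f_i'=j^{-1}\tilde w_i|_{J_j}$. We have
\[
 \sum_i\norm{f_i}^2\ge N\norm\Wo^{-2}\,,\qquad
 \sum_i\norm{f_i'}^2\le4Nj^{-2}\norm{\Wo^{-1}}^2\,.
\]
For $\delta\le\delta_0(\Gamma)$ we have $j\ge3\Gamma/\eta$. The set
$\mathcal I=\{i:\norm{f_i'}\le\eta\norm{f_i}\}$ then satisfies
$\sum_{i\in\mathcal I}\norm{f_i}^2\ge N/(2\norm\Wo^2)$.

Each $\inner y{v_i}$ has the form $\inner hg+g_0q_k$ with $q\in H$, and
\[
 \inner x{\tilde w_i}=\rho N^{-1/2}
 \bigl(\inner{f_i}g+g_0\sqrt N(P^*f_i+f_i')_k\bigr)\,.
\]
Let $i\in\mathcal I$. By Lemma~\ref{lem:one}, with probability at least
$\eta/16$ the event $\Omega$ occurs and the $i$th term in \eqref{eq:riesz} is
at least $\rho^2\eta^2\norm{f_i}^2/(4N)$. Integrating \eqref{eq:riesz} over
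$\Omega$ gives
\[
 \err(\Bo,\delta)^2\ge\frac{\eta^3\rho^2}{128\,\Gamma^2}\,.
\]
Since $\rho\asymp\delta^\nu$, the proof is complete.
\end{proof}

\subsection{Redundant methods}

In a redundant system the errors of different terms can cancel, so
\eqref{eq:riesz} is not available. We use a signal with two parts instead. A
few large random entries smooth all filters simultaneously, after which the
method acts almost linearly on about $\sqrt n$ small entries. A linear map of
low rank cannot recover these. The final rank argument also appears in
\cite{BHK}, and polynomial approximation of ridge functions is a standard
tool for depth separation \cite{Dan}.

\begin{lemma}[Linearization]\label{lem:smooth}
Let $H\subset\R^n$ be spread, of dimension $n/4$. Let
$F(x)=\sum_i\varphi_i(\inner{h_i}x)w_i$ with $h_i\in H$, $w_i\in\R^n$ and
$1$-Lipschitz functions $\varphi_i$. If
$\sum_i\norm{h_i}\norm{w_i}\le L$ and $L\ge n$, then
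\[
 \varepsilon:=\sup_{\norm x_1\le1}\norm{F(x)-x}
 \gtrsim n^{-1/4}(\log L)^{-3}\,.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil C_1\log L\rceil$. The constant $C_1$ is fixed in the last step,
and the constants before that do not depend on it.

\emph{Two random vectors.} Put $m=\lfloor\sqrt n\rfloor$,
$\tau=c_0/(16k^{5/2}\sqrt n)$ and
\[
 z=\frac1{8k}\sum_{l=1}^kg_le_{p_l}\,,\qquad
 x=\tau\sum_{l=1}^m\epsilon_le_{q_l}\,.
\]
Here the $g_l$ are standard Gaussian, the $\epsilon_l$ are random signs, and
the $p_l,q_l$ are uniform on $\{1,\dots,n\}$, all independent. We always have
$k\norm x_1\le1/2$. From $\E e^{\abs{g_l}}\le e^2$ we get
$\Prob(\norm z_1>1/2)\le e^{-2k}$.

Fix $h\in H$ with $\norm h=1$. Given $p=(p_l)$, the variable $\inner hz$ is
centered Gaussian with variance $s^2=(8k)^{-2}\sum_l\inner h{e_{p_l}}^2$.
Since $H$ is spread, the Paley--Zygmund inequality shows that a proportion of
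at least $c_0^2/4$ of the entries of $h$ have modulus at least
$c_0/(2\sqrt n)$. Hence
\[
 \Prob\bigl(s<c_0/(16k\sqrt n)\bigr)\le e^{-c_0^2k/4}\,.
\]
Let $b=\inner hx$. The inequality $\cosh t\le1+t^2$ on $[-1,1]$ gives
$\E e^{\pm b/\tau}\le(1+1/n)^m\le e$, so
$\Prob(\abs b>k\tau)\le2e^{1-k}$. By the choice of $\tau$,
\begin{equation}\label{eq:good}
 \Prob\bigl(s>0\text{ and }\abs b\le s/\sqrt k\bigr)\ge1-Ce^{-ck}\,.
\end{equation}
By homogeneity, this holds for every nonzero $h\in H$.

\emph{A difference formula.} Let $Df$ be the derivative at $0$ of the
polynomial interpolating $f$ at $-k,\dots,k$. Explicitly,
\[
 Df=\sum_{l=1}^ka_l\bigl(f(l)-f(-l)\bigr)\,,\qquad
 a_l=\frac{(-1)^{l+1}(k!)^2}{l\,(k-l)!\,(k+l)!}\,,\qquad
 \abs{a_l}\le\frac1l\,.
\]
For smooth $f$, the interpolation remainder gives
\begin{equation}\label{eq:remainder}
 \abs{Df-f'(0)}\le\frac{(k!)^2}{(2k+1)!}\norm{f^{(2k+1)}}_\infty
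 \le4^{-k}\norm{f^{(2k+1)}}_\infty\,.
\end{equation}
Define $G(x)=\E_zD[t\mapsto F(z+tx)]$, and note that
$D[t\mapsto z+tx]=x$. If $\norm z_1\le1/2$, all points $z+lx$ with
$\abs l\le k$ lie in the unit ball of $\ell^1$. On the complementary event we
use that $F-I$ is $(L+1)$-Lipschitz. This gives
\begin{equation}\label{eq:Gx}
 \norm{G(x)-x}\le2(1+\log k)\,\varepsilon+CLe^{-ck}\,.
\end{equation}

\emph{The map $G$ is almost linear.} Terms with $h_i=0$ are constant and do
not contribute to $G$. Consider any other term, drop its index, and fix $p$
and $x$. Averaging over the $g_l$ turns $\varphi(\inner h{z+tx})$ into
\[
 f(t)=\E\,\varphi(sg+tb)\,,
\]
with $g$ standard Gaussian. Put $\psi=\E\varphi'(sg)$ if $s>0$, and $\psi=0$
otherwise. Then $\abs\psi\le1$, and $\psi$ does not depend on $x$. The
Lipschitz bound always gives $\abs{Df-\psi b}\le(2k+1)\abs b$.

On the event in \eqref{eq:good} we have $f'(0)=\psi b$. Differentiating the
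Gaussian density $2k$ times gives
\[
 f^{(2k+1)}(t)=b^{2k+1}s^{-2k}\,
 \E\bigl[\varphi'(sg+tb)\operatorname{He}_{2k}(g)\bigr]\,,
\]
where the Hermite polynomial satisfies
$\E\operatorname{He}_{2k}(g)^2=(2k)!\le(2k)^{2k}$. Thus
\[
 \norm{f^{(2k+1)}}_\infty\le\abs b\,(2kb^2/s^2)^k\le2^k\abs b\,,
\]
and \eqref{eq:remainder} yields $\abs{Df-\psi b}\le2^{-k}\abs b$. Since
$\abs b\le\norm h$, the two cases together give
\[
 \bigl(\E_{p,x}\abs{Df-\psi b}^2\bigr)^{1/2}\le Ce^{-ck}\norm h\,.
\]
Define the linear map $Jx=\sum_i(\E_p\psi_i)\inner{h_i}xw_i$. By the
inequalities of Jensen and Minkowski,
\begin{equation}\label{eq:GJ}
 \bigl(\E_x\norm{G(x)-Jx}^2\bigr)^{1/2}\le CLe^{-ck}\,.
\end{equation}

\emph{The rank bound.} The map $J$ vanishes on $H^\perp$, which has dimension
$3n/4$. Hence
\[
 \E_x\norm{Jx-x}^2=\frac{\tau^2m}n\norm{J-I}_{\rm HS}^2\ge\frac34\tau^2m\,.
\]
With \eqref{eq:Gx} and \eqref{eq:GJ} we obtain
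\[
 2(1+\log k)\,\varepsilon\ge c\,n^{-1/4}k^{-5/2}-CLe^{-ck}\,.
\]
As $L\ge n\ge4$, a sufficiently large absolute constant $C_1$ makes the second
term at most half of the first. The claim follows.
\end{proof}

\begin{theorem}[Lower bound for redundant methods]\label{thm:frame}
Under (B1)--(B3) there is a compact injective operator $\Ao$ with
$\omega(\delta)\lesssim\delta^\mu$ such that, for all $\delta\le\delta_0$ and
$L\ge1$, every direct method $\Bo$ of size at most $L$ satisfies
\[
 \err(\Bo,\delta)\gtrsim\frac{\delta^{\nu'}}{\log^3(L/\delta)}\,,\qquad
 \nu'=\mu\,\frac{4r+1}{4r+2-2\mu}\,.
\]
\end{theorem}

\begin{proof}
For $j\ge1$ and $N=2^j$, define on the $n=4N$ coordinates
$4N\le\lambda<8N$ the matrix
\[
 \Ao_jx=(\sigma Qx,\ \gamma x)\,,\qquad
 \sigma=N^{-r\beta},\quad\gamma=N^{-(r+1/2)\beta}\,.
\]
If $\norm x_{d,1}=1$ and $\norm{\Ao_jx}=\delta$, then \eqref{eq:kashin} and
\eqref{eq:min} give
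\[
 \norm x\lesssim\min\{\delta/\sigma,N^{-r}\}
 +\min\{\delta/\gamma,N^{-r-1/2}\}\lesssim\delta^\mu\,.
\]
Lemma~\ref{lem:blocks} yields $\Ao$.

Put $\rho=(8N)^{-r}$. For small $\delta$, take the least $j$ with
$\gamma\rho\le\delta$. Then $N^{-r-1/4}\asymp\delta^{\nu'}$. If $x$ is
supported in the $j$th block and $\norm x_1\le1$, then $\rho x\in K$, and
$y(x)=(\sigma\rho Qx,0)$ is within $\delta$ of $\Ao(\rho x)$.

Let $F(x)$ be the restriction of $\rho^{-1}\Bo(y(x))$ to this block. It has
the form required in Lemma~\ref{lem:smooth}, with filters
$\rho^{-1}\varphi_i(\rho\,\cdot)$ and vectors $h_i=\sigma Q^*v_i'$ and
$w_i'$. Here $v_i'$ and $w_i'$ are restrictions of $v_i$ and $w_i$ to $N$ and
$n$ coordinates, respectively. By the Cauchy--Schwarz inequality,
\[
 \sum_i\norm{h_i}\norm{w_i'}\le\sqrt N\norm\Vo\cdot\sqrt n\norm\Wo\le nL\,.
\]
The lemma gives
$\err(\Bo,\delta)\gtrsim\rho\,n^{-1/4}\log^{-3}(nL)$. As
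$\log n\lesssim\log(1/\delta)$, this is the assertion.
\end{proof}

For $\mu<1/2$ we have $\nu'<\mu$. On this operator, a direct method that
matches $\ell^1$-regularization must then have size at least
$\exp(c\,\delta^{-(\mu-\nu')/3})$ for small $\delta$.

\subsection{The exact exponents}

Assume (B1) and (B2). We say that a class of direct methods
\emph{guarantees the exponent} $\vartheta>0$ if, for every bounded operator
$\Ao$, it contains a family $(\Bo_\delta)$ with
$\err(\Bo_\delta,\delta)=O(\omega(\delta)^\vartheta)$ as $\delta\to0$.

\begin{corollary}[Price of non-iterative regularization]\mbox{}
\begin{enumerate}
\item For each $r>0$, the largest exponent guaranteed by non-redundant
methods with condition numbers bounded in $\delta$ is $(2r+1)/(2r+2)$.
\item Methods of polynomial size guarantee $(2r+1)/(2r+2)$, but no exponent
above $(4r+1)/(4r+2)$.
\item The largest exponent that methods of polynomial size guarantee for
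every $r>0$ is $1/2$.
\end{enumerate}
The statements remain true if only compact injective operators are admitted.
\end{corollary}

\begin{proof}
With zero filters on the omitted indices, the estimator
\eqref{eq:estimator} belongs to both classes. Theorem~\ref{thm:upper} thus
gives the positive statements. A guaranteed exponent $\vartheta$ gives the
error $O(\delta^{\mu\vartheta})$ for the operators of
Theorems~\ref{thm:basis} and~\ref{thm:frame}. Hence
$\vartheta\le\nu/\mu$ in (a) and $\vartheta\le\nu'/\mu$ in (b). Now let
$\mu\to0$, and for (c) also let $r\to0$.
\end{proof}

\section{Conclusion}

One thresholding step regularizes every injective linear problem, with a
linear rate for each sparse solution. The benefit of a DFD lies in the
uniform rate. For an orthonormal basis and a fixed analysis system, the
quasi-singular relations and a levelwise upper frame bound are necessary and
sufficient for order optimality. For arbitrary operators, thresholding
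attains $\omega(\delta)^{2s/(2s+n)}$ on $B^s_{1,1}$, and no non-redundant
method with bounded condition number has a better general guarantee.
Redundant methods of polynomial size also lose a power of the optimal rate,
and as $s\downarrow n/2$ both guarantees tend to its square root.

Two finer questions remain open. For fixed $r$, the best exponent of
redundant methods is only located between $(2r+1)/(2r+2)$ and
$(4r+1)/(4r+2)$. Moreover, our bounds meet in the limit $\mu\to0$, and we have
not determined the best rate for a prescribed H\"older exponent $\mu$. The
operators in Section~\ref{sec:lower} are constructed for the proofs, so a
particular imaging problem may lose less.

\end{document}
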